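# The Asymptotic Minimax Power Loss Against the Local FDR Oracle in Gaussian Mediation Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the four-group model for high-dimensional mediation analysis, the best ranking of candidate mediators is by the local false discovery rate (FDR) of their two p-values. This ranking has to be learned, and we determine how much power that costs. We assume independent normal test statistics for $J$ candidates, of which $s\le J/4$ are expected to be true mediators. True mediators have standardized effects in $[\tau,L]$, where $L\ge\max(2\tau,4\sqrt{\log J})$. A proportion of at least $1/\tau$ of the candidates is null in both links, and the other null effects are arbitrary. As $\tau,s\to\infty$, the smallest worst-case shortfall from the oracle power, over all procedures with FDR at most $\alpha$, is

$$\sup_{v\le b}\{(1-\alpha)\Phi(v)-\Phi(v-c)\}+o(1),\qquad b=\sqrt{2\log(J/s)}-\tau,\quad c=\frac{\log_+(L/s)}{\tau}.$$

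When $b,c\to\infty$, every such procedure has power at most $\alpha+o(1)$ under some prior for which the oracle power tends to one. The upper bound uses a procedure with finite-sample FDR control and no density estimation. As $\tau\to\infty$, this procedure also matches the best monotone rejection region for every $s\ge1$.

## 1 Introduction

A variable mediates the effect of an exposure on an outcome only if two links are present: the exposure affects the variable, and the variable affects the outcome. Genomic studies test this for many candidates at once. If $\Delta_0$ is the set of candidates that lack a link and $\widehat\Delta$ is the selected set, the usual error measure [3] is

$$\mathrm{FDP}=\frac{|\Delta_0\cap\widehat\Delta|}{|\widehat\Delta|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].\tag{1}$$

Most procedures first rank the candidates and then choose a cutoff. Dai et al. [6] rank by the larger p-value and calibrate it under the null mixture. Liu et al. [12] combine the p-values using estimated null proportions. Liu and Lin [11] prove minimax properties for estimators of the error rate of the max-p ranking. Bogomolov and Heller [5] and Deng et al. [7] obtain finite-sample FDR control.

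Ding and Zhu [8] turn to the ranking itself. They show that the bivariate local FDR is optimal when the model is known. They then propose AMDP, which estimates it, and give conditions for error control as the sample size $n$ and the number of candidates $J$ diverge. Roy and Zhang [13] pursue the same oracle with a parametric Gaussian mixture prior. Ding and Zhu note that their estimate deteriorates when there are few candidates. This leaves open when the oracle is attainable by any method, and how much is lost otherwise.

The closest sharp result that we know concerns a single link. Abraham et al. [1] show that the minimax sum of the FDR and the false negative rate has a Gaussian profile around the signal strength $\sqrt{2\log(J/s)}$. There, thresholding the absolute statistics is asymptotically minimax, so no ranking has to be learned. With two links, both the ranking and the null mixture are unknown.

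We work with independent normal statistics and large standardized effects for the true mediators. Our contributions are as follows.

- We find the minimax power loss against the oracle of [8], up to $O(\log\tau/\tau+s^{-1/2})$, over the class described in the abstract. The result covers control of the FDR and control of the tail of the FDP.
- We identify a transition near $s=L$. Bounded regression coefficients correspond to $L\asymp\sqrt n$. In the polynomially sparse regime of Example 1, the oracle is attainable with $s=n^\gamma$ true mediators if and only if $\gamma\ge1/2$.
- We give a procedure with finite-sample FDR control under independence. It attains the minimax loss when the error probability tends to zero, and a randomized version attains it at fixed levels.
- We show that the same procedure matches the best monotone region as $\tau\to\infty$, with no upper bound on the effects or on $J$. The loss therefore comes entirely from non-monotone oracles.

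Section 2 gives the model, the procedure and the theorems. Section 3 contains examples, and Section 4 discusses the scope of the results. A comparison with AMDP and all proofs are in the Appendix.

## 2 The price of learning the optimal ranking

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and let $\log_+x=\max(\log x,0)$. For $j=1,\dots,J$ and $k=1,2$, we observe

$$Z_{kj}=\mu_{kj}+\xi_{kj},\qquad T_{kj}=|Z_{kj}|,\qquad p_{kj}=2\bar\Phi(T_{kj}).\tag{2}$$

The pairs $(\mu_{1j},\mu_{2j})$ are independent draws from a prior $\Pi$ on $[0,\infty)^2$. The $\xi_{kj}$ are independent standard normal variables, independent of the effects. Nonnegative effects entail no restriction on the law of the two-sided p-values.

Model (2) is the usual large-sample description of the two regression statistics [8, 12]. The effects $\mu_{1j}$ and $\mu_{2j}$ are of order $\sqrt n$ times the absolute exposure–mediator and mediator–outcome coefficients.

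### 2.1 The oracle under the four-group model

The groups $H_{00},H_{10},H_{01},H_{11}$ record which effects are nonzero, and have probabilities $\pi_{00},\pi_{10},\pi_{01},\pi_{11}$. Let $\Delta_{11}$ be the set of true mediators, $J_{11}=|\Delta_{11}|$ and $s=J\pi_{11}$. We write $\mathbb P_1$ and $\mathbb E_1$ for conditioning on candidate 1 being a true mediator, and drop that candidate's index.

We describe rejection regions in the coordinates $T=(T_1,T_2)$. Let $\nu(S)$ be the expected number of null candidates in a region $S$. As in [8], define

$$\mathrm{Power}(S)=\mathbb P_1(T\in S),\qquad \mathrm{gFDR}(S)=\frac{\nu(S)}{\nu(S)+s\,\mathrm{Power}(S)},$$

with $0/0=0$. For a fixed $\alpha\in(0,1)$, the oracle power is

$$\mathrm{Power}^\star=\sup\{\mathrm{Power}(S):\mathrm{gFDR}(S)\le\alpha\}.\tag{3}$$

This is the problem that Theorem 1 of [8] solves by thresholding the local FDR.

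Call $S$ *monotone* if increasing either coordinate of a point of $S$ keeps it in $S$. Let $\mathrm{Power}^\star_{\rm mon}$ be the supremum in (3) over monotone regions. For a procedure, put $\mathrm{Power}(\widehat\Delta)=\mathbb E|\widehat\Delta\cap\Delta_{11}|/s$.

### 2.2 The minimax power loss

Let $\mathcal P=\mathcal P(J,s,\tau,L)$ be the class of priors with

$$J\pi_{11}=s,\qquad \pi_{00}\ge1/\tau,\qquad \mathbb P_1(\tau\le\mu_1,\mu_2\le L)=1.$$

The effects under $H_{10}$ and $H_{01}$ are unrestricted. Letting $\tau\to\infty$ expresses, for true mediators only, the requirement behind Assumption 2 of [8] that non-null p-values rarely exceed $1/2$.

Fix $\alpha'\in(0,1)$. We consider two error constraints, each required for all $\Pi\in\mathcal P$:

$$\text{(E1)}\ \ \mathrm{FDR}\le\theta,\qquad\qquad\text{(E2)}\ \ \mathbb P(\mathrm{FDP}>\alpha')\le\theta.$$

Theorem 2 of [8] has two conclusions. They correspond to (E1) with $\theta=\alpha+o(1)$, and to (E2) with $\alpha'>\alpha$ and $\theta\to0$. Define

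$$\mathfrak R_\theta=\inf_{\widehat\Delta}\ \sup_{\Pi\in\mathcal P}\{\mathrm{Power}^\star-\mathrm{Power}(\widehat\Delta)\}.$$

The infimum is over all procedures that satisfy the chosen constraint. They may be randomized and may know $s,\tau,L$. Finally, let

$$\Psi_\theta(b,c)=\sup_{v\le b}\{(1-\theta)\Phi(v)-\Phi(v-c)\}.\tag{4}$$

We have $\Psi_\theta(b,0)=0$. For $c>0$, differentiation shows that the supremum is attained at

$$v^\star=\min\{b,\ c/2+c^{-1}\log(1-\theta)\}.\tag{5}$$

In particular, $\Psi_0(\infty,c)=2\Phi(c/2)-1$.

**Theorem 1.** *There are constants $C,\tau_0$, depending only on $\alpha,\alpha'$, with the following property. Assume model (2) and that*

*(i) $\tau\ge\tau_0$ and $24/(\alpha'\tau)\le\theta<1$;*

*(ii) $1\le s\le J/4$ and $L\ge\max(2\tau,4\sqrt{\log J})$.*

*Put $b=\sqrt{2\log(J/s)}-\tau$ and $c=\log_+(L/s)/\tau$. Then, under either (E1) or (E2),*

$$\Psi_\theta(b,c)-C\frac{\log\tau}{\tau}-\frac1{\sqrt s}\ \le\ \mathfrak R_\theta\ \le\ \Psi_\theta(b,c)+C\frac{\log\tau}{\tau}.$$

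**Remark 1.** There are two ways for the loss to vanish. If $b\to-\infty$, both links can be detected without borrowing information. This includes the case of fixed proportions. If $c\to0$, there are enough true mediators to learn the ranking. For fixed $s,\tau,L$, the loss $\Psi_\theta(b,c)$ is nondecreasing in $J$. A larger dimension helps only if it brings more true mediators.

**Remark 2.** The least favorable priors have one strong link and one weak link. The strong statistic can take about $L$ distinguishable values, and true mediators occupy about $s$ of them, up to powers of $\tau$. The oracle ignores the other values. A procedure cannot do so, because a typical true mediator is alone at its value. It therefore faces about $L/s$ times as many nulls, which raises its threshold on the weak link by $\log(L/s)/\tau$.

### 2.3 A procedure with finite-sample FDR control

Put

$$\eta=\frac1\tau,\qquad\psi(t)=\frac1{(e+t)\log^2(e+t)}.$$

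The function $\psi$ is decreasing on $[0,\infty)$, with $\psi\le1/e$ and $\int_0^\infty\psi=1$.

Write $k'=3-k$. To test link $k$, we label the candidates using link $k'$, in one of two ways:

$$\text{by value: } i_{kj}=\lfloor\tau T_{k'j}\rfloor+1;\qquad\text{by rank: } i_{kj}=\#\{l:T_{k'l}\ge T_{k'j}\}.\tag{6}$$

The stratum of $j$ for link $k$ is $G_{kj}=\{l:i_{kl}=i_{kj}\}$. For a given labeling, call a set $\Delta$ *self-consistent* if

$$p_{kj}\le\eta^3\,\psi\!\left(\frac{i_{kj}}{|\Delta|}\right)\frac{|\Delta\cap G_{kj}|}{|G_{kj}|}\qquad\text{for all }j\in\Delta,\ k=1,2.\tag{7}$$

**Algorithm 1** Selection by cross-stratification.

1. Compute the labels by value in (6).
2. Start from $\Delta=\{1,\dots,J\}$. Delete the candidates that violate (7), and repeat until there are none.
3. Repeat Steps 1 and 2 with the labels by rank.
4. Return the union $\widehat\Delta$ of the two final sets.

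The right side of (7) increases with $\Delta$. Hence Step 2 never deletes a member of a self-consistent set, and it returns the largest such set.

Self-consistency is due to Blanchard and Roquain [4]. Using one p-value to set the multiplicity correction for the other follows [5]. Learning weights from a covariate is studied in [10], and iterating over several partitions is the idea of the p-filter [2].

**Theorem 2.** *Let $\tau\ge4$. Assume that, for each $k$, conditionally on the true states and on all p-values of link $k'$, the null p-values of link $k$ are independent and stochastically no smaller than uniform. Then Algorithm 1 has $\mathrm{FDR}\le24/\tau$ for every $J$.*

The assumption holds in model (2) for every prior, whether or not its effects exceed $\tau$.

**Theorem 3.** *There are constants $C,\tau_0$, depending only on $\alpha$, with the following property. Assume model (2), $\tau\ge\tau_0$, $\pi_{00}\ge1/\tau$ and $s\ge1$. Put*

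$$c(\mu)=\frac{\log_+\{(\mu_1\vee\mu_2)/s\}}{\mu_1\wedge\mu_2},\qquad r_\tau=\mathbb P_1(\mu_1\wedge\mu_2<\tau)+C\frac{\log\tau}{\tau}.$$

*Then Algorithm 1 satisfies*

*(i) $\mathrm{Power}^\star-\mathrm{Power}(\widehat\Delta)\le\mathbb E_1\{2\Phi(c(\mu)/2)-1\}+r_\tau$;*

*(ii) $\mathrm{Power}^\star_{\rm mon}-\mathrm{Power}(\widehat\Delta)\le r_\tau$.*

The algorithm uses neither $s$ nor $L$, and these bounds are uniform in $J$ and in the null effects. Theorems 1–3 are proved in Appendix B.

**Remark 3.** To attain Theorem 1 at a fixed $\theta$, we select everything with probability just below $\theta$ and otherwise run Algorithm 1. It is known that FDR control permits such gambles [1, 9]. They account for the factor $1-\theta$ in (4), and they are unnecessary when $\theta\to0$.

## 3 Examples

**Example 1 (a transition at $\sqrt n$).** Let $L=\sqrt n$, $J=n^d$, $s=n^\gamma$ and $\tau=\sqrt{2r\log n}$, where $\gamma>0$ and $0<r<d-\gamma$. Then $b\to\infty$. Also $c=0$ if $\gamma\ge1/2$, and $c\to\infty$ otherwise. Under FDR control at level $\alpha$, Theorem 1 gives

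$$\mathfrak R_\alpha\to\begin{cases}0,&\gamma\ge1/2,\\1-\alpha,&\gamma<1/2.\end{cases}$$

In the second case, the proof gives, for every valid procedure, a prior with oracle power $1-o(1)$ under which the procedure has power at most $\alpha+o(1)$.

**Example 2 (the critical window).** Keep $L,J,\tau$ as above, with $0<r<d-1/2$. Take $s=\sqrt n\,e^{-c\tau}$ for a fixed $c>0$. If $\theta\to0$ subject to condition (i) of Theorem 1, the loss tends to $2\Phi(c/2)-1$. For $c=1,2,4$, this is about $0.38$, $0.68$ and $0.95$.

**Example 3 (one effect distribution per link).** Suppose that, given the group, the two effects are independent, and that the law of a nonzero $\mu_k$ does not depend on whether the other link is present. The simulations in [8] have this structure. The likelihood ratio of link $k$ is

$$\Lambda_k(t)=\mathbb E\{e^{-\mu_k^2/2}\cosh(\mu_kt)\mid\mu_k>0\},$$

which is strictly increasing. The posterior odds of the null are

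$$\frac1{\pi_{11}}\left\{\frac{\pi_{00}}{\Lambda_1(T_1)\Lambda_2(T_2)}+\frac{\pi_{10}}{\Lambda_2(T_2)}+\frac{\pi_{01}}{\Lambda_1(T_1)}\right\}.$$

For $\pi_{00}>0$, these odds decrease strictly in each coordinate. The Neyman–Pearson lemma then gives $\mathrm{Power}^\star=\mathrm{Power}^\star_{\rm mon}$. Under the conditions of Theorem 3, Algorithm 1 is within $r_\tau$ of the unrestricted oracle for every $s\ge1$.

## 4 Discussion

The optimality of the local FDR in [8] does not carry over uniformly to data-driven procedures. Theorem 1 gives the size of the gap, which no better density estimator can reduce. Theorem 3 shows that the gap disappears if the benchmark must treat smaller p-values as stronger evidence. With three or more links, several links can be weak at once, and we do not know the corresponding formula.

**Limitation** The power results concern the independent normal model (2). They do not cover estimated variances, dependent candidates, or procedures that use the raw regression data. The remainder is small only for large $\tau$, so bounded standardized effects are not settled. The constants in Algorithm 1 are chosen to shorten the proofs and are too conservative for routine use.

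# Appendix

Throughout, put

$$\eta=1/\tau,\qquad\epsilon=(\log\tau)/\tau,\qquad K=\sqrt{2\log\tau}.$$

The constant $C$ depends only on $\alpha,\alpha'$ and may change between lines. Except in Appendix B.2, $\tau$ is taken large in terms of $\alpha,\alpha'$; in particular, $K\le\tau/8$. We often use $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, which gives $\mathbb P(|\xi_{kj}|>K)\le\eta$.

## A Comparison with existing methods

Equation (12) of [8] estimates the joint density of the p-values by a product of marginal estimates. The population version of that ranking is the null part of the mixture density divided by the product of the true marginals. Denote it by $\overline{\mathrm{fdr}}$. It can fail even where the oracle is attainable.

**Proposition 1.** *In model (2), let $\pi_{11}=1-\pi_{00}=e^{-3\tau^2/4}$ and $s\ge1$, and let $\mu=(\tau,\tau)$ under $H_{11}$. For large $\tau$, every region $\{\overline{\mathrm{fdr}}\le\zeta\}$ with $\mathrm{gFDR}\le\alpha$ has power at most $2/\tau$. The power of Algorithm 1 tends to one as $\tau\to\infty$.*

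*Proof.* Put $m(t)=1+(\pi_{11}/\pi_{00})e^{-\tau^2/2}\cosh(\tau t)$. The regions in question have the form $\{m(T_1)m(T_2)\ge z\}$. A region with power above $2\eta$ meets $[0,\tau+K]^2$. Since $m(\tau+K)\to1$, for large $\tau$ this implies

$$z\le m(\tau+K)^2\le1+3\{m(\tau+K)-1\}\le m(\tau+K+1).$$

The region therefore contains $\{T_1\ge\tau+K+1\}$. This set has null probability $e^{-(1+o(1))\tau^2/2}\gg\pi_{11}$, so the gFDR tends to one.

In contrast, the monotone region $\{T_1\wedge T_2\ge\tau-K\}$ has power at least $1-2\eta$ and null probability $e^{-(1+o(1))\tau^2}\ll\pi_{11}$. Now apply Theorem 3(ii). $\square$

## B Proofs

### B.1 Proof of the lower bound in Theorem 1

**Step 1: reduction of the parameters.** Let $S_1=\{T_1\ge3L/8,\ T_2\ge\tau/2\}$. Since $L^2\ge16\log J$, the expected number of $H_{00}$ candidates in $S_1$ is at most

$$Je^{-9L^2/128}e^{-\tau^2/8}\le\eta.\tag{A.1}$$

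Suppose first that $c=0$ or $v^\star<-K$. Then $\Psi_\theta(b,c)\le\eta$. Take $\mu=(L,\tau)$ under $H_{11}$ and put all nulls in $H_{00}$. The region $S_1$ has power at least $1-2\eta$ and gFDR at most $\alpha$. Hence $\mathfrak R_\theta\ge-2\eta$, which suffices.

Otherwise, put $v=v^\star\wedge K$ and $c'=c\wedge2K$. By (5),

$$|v|\le K,\qquad v\le b\wedge c',\qquad(1-\theta)\Phi(v)-\Phi(v-c')\ge\Psi_\theta(b,c)-\eta.\tag{A.2}$$

Indeed, if $c\le2K$, then $v=v^\star$ and $c'=c$. If $c>2K$, then $\Phi(v)\ge\Phi(v^\star)-\bar\Phi(K)$ and $\Phi(v-c')\le\bar\Phi(K)$.

**Step 2: the priors.** Let

$$t=\tau+v,\qquad N=\tfrac14se^{t^2/2},\qquad m=\lceil\tau s\rceil.$$

Since $0<t\le\sqrt{2\log(J/s)}$, we have $N\le J/4$. For $x\in[L/2,L]^m$, define $\Pi_x$ as follows.

- With probability $s/J$, draw an index $l$ uniformly from $\{1,\dots,m\}$ and set $\mu=(x_l,\tau)$.
- With probability $N/J$, draw $U$ uniformly from $[L/2,L]$ and set $\mu=(U,0)$.
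- Otherwise, set $\mu=(0,0)$.

Then $\pi_{00}\ge1/2$ and $\Pi_x\in\mathcal P$.

**Step 3: the oracle.** Let $t'=t-c'+14\epsilon$ and

$$S_x=\Big\{T_1\in\bigcup_{l\le m}[x_l-K,x_l+K],\ T_2\ge t'\Big\}\subseteq S_1.$$

The union has length at most $4K\tau s$. Under $H_{10}$, the density of $T_1$ is at most $4/L$. Moreover, $s/L\le e^{-\tau c'}$ and

$$\frac{t^2-t'^2}{2}\le t(t-t')\le\tau c'+2K^2-7\log\tau=\tau c'-3\log\tau.$$

The expected number of $H_{10}$ candidates in $S_x$ is thus at most

$$N\cdot\frac{16K\tau s}{L}\cdot e^{-t'^2/2}\le4K\tau^{-2}s\le\eta s.$$

Together with (A.1), this gives $\nu(S_x)\le2\eta s$. Since $v\le c'$,

$$\mathrm{Power}(S_x)\ge(1-\eta)\bar\Phi(v-c'+14\epsilon)\ge1/3.$$

So $\mathrm{gFDR}(S_x)\le6\eta\le\alpha$, and for every $x$,

$$\mathrm{Power}^\star\ge1-\Phi(v-c')-C\epsilon.\tag{A.3}$$

**Step 4: an arbitrary procedure.** Draw $x_1,\dots,x_m$ independently and uniformly from $[L/2,L]$. All probabilities in this step include that draw.

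Let $B=\{|\widehat\Delta|>\tau s\}$. Splitting on such an event follows the treatment of sparsity-preserving procedures in [1]. On $B$, we have $\mathrm{FDP}\ge1-J_{11}/(\tau s)$. Taking expectations under (E1), or using Markov's inequality under (E2), gives

$$\mathbb P(B)\le\theta+\eta/(1-\alpha').\tag{A.4}$$

Call candidate $j$ *low* if $Z_{2j}\le t-2\epsilon$. Call a true mediator *isolated* if no other true mediator drew the same index $l$. The expected number of true mediators that are not isolated is at most $s^2/m\le\eta s$.

Let $\mathcal F_j$ be generated by the groups, indices, effects and statistics of all candidates other than $j$, together with the randomization of the procedure. Given $\mathcal F_j$, each $x_l$ not used by those candidates is still uniform. Let $\rho$ be the density of $U+\xi$, with $\xi$ an independent standard normal variable. Then

$$\mathbb P(j\text{ is isolated},\ Z_j\in dz\mid\mathcal F_j)\le\frac sJ\,\rho(z_1)\varphi(z_2-\tau)\,dz,$$

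$$\mathbb P(j\text{ is in }H_{10},\ Z_j\in dz\mid\mathcal F_j)=\frac NJ\,\rho(z_1)\varphi(z_2)\,dz.$$

For $z_2\le t-2\epsilon$, the ratio of the right sides is at most

$$4\exp\{-t^2/2+\tau t-\tau^2/2-2\log\tau\}\le4\eta^2.$$

The event $\{j\text{ is low and selected}\}\cap B^c$ is determined by $\mathcal F_j$ and $Z_j$. Integrate the two displays over this event and sum over $j$. At most $\tau s$ candidates are selected on $B^c$, so

$$\mathbb E\big[\#\{\text{isolated, low and selected}\}\,\mathbb I(B^c)\big]\le4\eta^2\cdot\tau s=4\eta s.$$

The number $W$ of low true mediators is binomial, with mean $s\Phi(v-2\epsilon)$ and variance at most $s$. Hence $\mathbb E[W\mathbb I(B)]\le\mathbb P(B)\,\mathbb EW+\sqrt s$. Combining these bounds,

$$\mathbb E|\widehat\Delta\cap\Delta_{11}|\le(s-\mathbb EW)+\mathbb P(B)\,\mathbb EW+\sqrt s+5\eta s.$$

By (A.4), there is therefore an $x$ such that, under $\Pi_x$,

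$$\mathrm{Power}(\widehat\Delta)\le1-(1-\theta)\Phi(v)+C\epsilon+s^{-1/2}.$$

Subtract this from (A.3) and use (A.2). $\square$

### B.2 Proof of Theorem 2

Fix one labeling and one link $k$. Condition on the true states and on the p-values of link $k'$, so that the strata for link $k$ are fixed. Let stratum $i$ have size $N_i$, and let $q_{i,1}\le q_{i,2}\le\cdots$ be its null p-values for link $k$. Put

$$W_i(x)=\max\{v\ge1:N_iq_{i,v}\le xv\},\qquad\max\emptyset=0.$$

A union bound and the inequality $v!\ge e(v/e)^v$ give, for $v\ge1$,

$$\mathbb P(W_i(x)=v)\le\binom{N_i}{v}\Big(\frac{xv}{N_i}\Big)^v\le\frac{(ex)^v}{e}.$$

For $ex\le1/16$, it follows that

$$\mathbb EW_i(x)\le\mathbb EW_i(x)^2\le\frac{x(1+ex)}{(1-ex)^3}\le2x.\tag{A.5}$$

Let $\Delta$ be any self-consistent set of size $R\ge1$. Suppose it has $R_i$ members in stratum $i$, of which $V_i$ are null in link $k$. If $V_i>\eta R_i$, then (7) gives

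$$N_iq_{i,V_i}\le\eta^3\psi(i/R)R_i\le\eta^2\psi(i/R)V_i,$$

and so $V_i\le W_i(\eta^2\psi(i/R))$. Consequently,

$$\sum_iV_i\le\eta R+U(R),\qquad U(r)=\sum_iW_i\big(\eta^2\psi(i/r)\big).$$

The function $U$ is nondecreasing, its summands are independent, and $\sum_{i\ge1}\psi(i/r)\le r$. By (A.5), the mean and variance of $U(r)$ are both at most $2\eta^2r$. Therefore

$$\mathbb E\sup_{r\ge1}\frac{U(r)}r\le2\,\mathbb E\sup_{m\ge0}\frac{U(2^m)}{2^m}\le2\Big\{2\eta^2+\Big(\sum_{m\ge0}2\eta^22^{-m}\Big)^{1/2}\Big\}\le5\eta.$$

Thus each link contributes at most $6\eta$ to the FDR of each of the two final sets. The FDP of a union is at most the sum of the FDPs of its parts. The total is at most $24\eta$. $\square$

### B.3 Proof of Theorem 3 and of the upper bound in Theorem 1

#### B.3.1 Preliminaries

For a given labeling, call a true mediator $j$ *eligible* if

$$p_{kj}\le\eta^4\,\psi\!\left(\frac{\tau i_{kj}}{J_{11}}\right)\frac{|\Delta_{11}\cap G_{kj}|}{|G_{kj}|},\qquad k=1,2.\tag{A.6}$$

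**Lemma 1.** *For either labeling, $\mathbb P_1(\text{candidate 1 is eligible but not selected})\le3\eta$.*

*Proof.* Let $\Delta$ be the set of eligible mediators. Whenever a stratum $G$ of either link satisfies $0<|\Delta\cap G|<\eta|\Delta_{11}\cap G|$, remove $\Delta\cap G$ from $\Delta$. Each stratum is used at most once, so at most $2\eta J_{11}$ mediators are removed.

If at least $\eta J_{11}$ remain, then (A.6) implies (7), and all remaining mediators are selected. Otherwise, at most $3\eta J_{11}$ were eligible to begin with. In both cases, at most $3\eta J_{11}$ eligible mediators are missed. Take expectations and use exchangeability. $\square$

From now on we work under $\mathbb P_1$, on the event $\{\mu_1\wedge\mu_2\ge\tau\}$. Call a subset of this event *negligible* if its probability is at most $C\epsilon$. We use two elementary facts.

**(F1)** Given $(\mu,T_{k'})$, the density of $T_k$ is at most one. So $T_k$ falls in an interval determined by $(\mu,T_{k'})$ with conditional probability at most the length of the interval.

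**(F2)** If $H=1+\mathrm{Bin}(J-1,q)$, then $\mathbb E(1/H)\le1/(Jq)$. Hence $\mathbb P(H<\eta Jq)\le\eta$.

In particular, outside a negligible event,

$$T_k=Z_k\in[\mu_k-K,\mu_k+K]\quad(k=1,2),\qquad J_{11}\ge\eta s.\tag{A.7}$$

Let $h_0$ be the density of the measure $\nu$, and let $h$ be $s$ times the density of $T$ under $H_{11}$. Write

$$a(x)=\int h_0(x,y)\,dy,\qquad u(x)=\int h(x,y)\,dy.$$

The statistic $T_1$ has the same law under $H_{00}$ and $H_{01}$. As $\pi_{00}\ge\eta$, the groups $H_{00}$ and $H_{10}$ together contribute at least $\eta a(x)$ to $a(x)$. In these two groups, $T_2$ is independent of $T_1$ and has density $2\varphi$. This observation and (F1) give

$$h_0(x,y)\ge2\eta\,a(x)\varphi(y),\qquad h(x,y)\le u(x).\tag{A.8}$$

Finally, put $\kappa=\max\{1,\alpha/(1-\alpha)\}$. Every region with $\mathrm{gFDR}(S)\le\alpha$ has $\nu(S)\le\kappa s$.

#### B.3.2 Monotone regions

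**Lemma 2.** *If $S$ is monotone and $\nu(S)\le\kappa s$, then $\{T\in S,\ 1\notin\widehat\Delta\}$ is negligible.*

*Proof.* Use the labels by rank, whose strata are almost surely singletons. By Lemma 1 and symmetry, it suffices to show that $T\in S$ implies (A.6) for $k=2$, outside a negligible event.

Put $\bar a(x)=\int_x^\infty a$ and $w=2+\bar a(T_1)/s$. Given candidate 1, its label $i_2$ has mean at most $1+s+\bar a(T_1)\le sw$. We may therefore assume (A.7) and $i_2\le\tau sw$. Condition (A.6) then follows from

$$p_2\le\eta^4\psi(\tau^3w).\tag{A.9}$$

If $T\in S$, then $S$ contains $[T_1,\infty)\times[T_2,\infty)$. By (A.8), $\eta\bar a(T_1)p_2\le\kappa s$, and so

$$wp_2\le2+\kappa\tau\le\tau^2.$$

Since $2\le T_2\le2\mu_2$, we have $\log(1/p_2)\le T_2^2\le4\mu_2^2$. Hence

$$e+\tau^3w\le\tau^4w,\qquad\log^2(\tau^4w)\le\log^2(\tau^6/p_2)\le25\mu_2^4\le\mu_2^5.$$

Thus (A.9) holds whenever $wp_2\le\mu_2^{-13}$. It can fail only if $\mu_2^{-13}<wp_2\le\mu_2^2$.

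Now $-(\log\bar\Phi)'(y)\ge y$ and $T_2\ge\mu_2/2$. Failure therefore confines $T_2$ to an interval determined by $(\mu,T_1)$, of length at most $30(\log\mu_2)/\mu_2\le30\epsilon$. By (F1), this is negligible. $\square$

Lemma 2 proves Theorem 3(ii).

#### B.3.3 Arbitrary regions

The next lemma places the oracle and the algorithm on the two sides of a band. The width of the band in coordinate $k$ is

$$\ell_k=\frac{(1+\eta)\log_+(\mu_{k'}/s)+22\log\tau}{\mu_k-K}.$$

**Lemma 3.** *Let $\nu(S)\le\kappa s$. There are random variables $\lambda_k$, each determined by $(\mu,T_{k'})$, such that outside a negligible event:*

*(a) if $T\in S$, then $T_k\ge\lambda_k$ for $k=1,2$;*

*(b) if $T_k\ge\lambda_k+\ell_k$ for $k=1,2$, then $1\in\widehat\Delta$.*

*Proof.* Use the labels by value and assume (A.7). We treat $k=2$; the other case is symmetric. Let $I$ be the interval of the form $[(i-1)\eta,i\eta)$ that contains $T_1$. Put

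$$a_I=\int_Ia,\qquad u_I=\int_Iu,\qquad w=1+a_I/u_I,$$

$$\lambda_2=\min\{y\ge\mu_2-K:\ w\varphi(y)\le\tau^7\}.$$

*Part (a).* For integers $m\ge0$, let $g_m=s\,\mathbb P_1(m\le\mu_1<m+1)$, and put $g=g_{\lfloor\mu_1\rfloor}$. Since $\int_0^\infty u=s$,

$$\mathbb E_1\frac{u(T_1)}g\le\frac1s\int_0^\infty u(x)\sum_{m\in\mathbb Z}\ \sup_{z\in[m,m+1]}\varphi(x-z)\,dx\le2.$$

Here the sum is at most the integral of $\varphi$ plus its total variation, which is $1+2\varphi(0)$. Also,

$$\mathbb P_1\{T\in S,\ h(T)<\eta h_0(T)\}\le\eta\,\nu(S)/s\le\kappa\eta.$$

Outside a negligible event, $T\in S$ and (A.8) therefore imply

$$a(T_1)\varphi(T_2)\le\tau h_0(T)\le\tau^2h(T)\le\tau^2u(T_1)\le\tau^3g.\tag{A.10}$$

We must extend this bound from $T_1$ to all of $I$, although $a$ can be very steep. The function

$$F(x)=a(x)e^{(x-\mu_1)^2/2}$$

is a mixture of exponentials, because $a$ is a mixture of normal densities with unit variance. So $F$ is convex, and

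$$Q=\{x\ge0:F(x)\varphi(T_2)\le\tau^4g\}$$

is an interval determined by $(\mu,T_2)$. By (A.7) and (A.10), $T_1\in Q$. By (F1), the event that $T_1$ is within $\eta$ of an endpoint of $Q$ is negligible. Outside that event, $I\subseteq Q$. Since $a\le F$, we obtain

$$a_I\varphi(T_2)\le\eta\tau^4g.$$

Every point of $I$ is within $K+2$ of every point of $[\lfloor\mu_1\rfloor,\lfloor\mu_1\rfloor+1)$. Hence

$$u_I\ge\eta g\,\varphi(K+2)\ge\eta g\tau^{-2}.$$

It follows that $w\varphi(T_2)\le1+\tau^6\le\tau^7$. Together with $T_2\ge\mu_2-K$, this gives $T_2\ge\lambda_2$.

*Part (b).* Condition on candidate 1. The number of nulls in its stratum $G_2$ has mean at most $a_I$. The number of true mediators there is $1+\mathrm{Bin}(J-1,u_I/J)$. By Markov's inequality and (F2), outside a negligible event,

$$\frac{|G_2|}{|\Delta_{11}\cap G_2|}\le1+\frac{\tau a_I}{\eta u_I}\le\tau^2w.$$

Moreover, $i_2\le\tau^2\mu_1$, and $p_2\le\varphi(T_2)$ because $T_2\ge2$. So (A.6) holds for $k=2$ if

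$$w\varphi(T_2)\le\eta^6\psi(\tau^4\mu_1/s).\tag{A.11}$$

Let $z=\log(e+\tau^4\mu_1/s)\le\log_+(\mu_1/s)+5\log\tau$. Using $2\log z\le\eta z+2\log(2\tau)$, we get

$$-\log\psi(\tau^4\mu_1/s)=z+2\log z\le(1+\eta)\log_+(\mu_1/s)+9\log\tau.$$

If $T_2\ge\lambda_2+\ell_2$, then

$$\log\{w\varphi(T_2)\}\le7\log\tau-\ell_2(\mu_2-K)=-(1+\eta)\log_+(\mu_1/s)-15\log\tau.$$

These two bounds give (A.11). Under the hypothesis of (b), candidate 1 is therefore eligible, and Lemma 1 completes the proof. $\square$

#### B.3.4 Completion of the proofs

The function $\Psi_\theta$ is nondecreasing in both arguments, and $0\le\Psi_\theta(b,c)\le c$. We also need

$$\Psi_\theta(\infty,c)\le\Psi_\theta(b,c)+\bar\Phi(b),\tag{A.12}$$

$$\Psi_\theta\big(b,(1+\delta)c+\delta\big)\le\Psi_\theta(b,c)+C\delta\qquad(0<\delta\le1/4).\tag{A.13}$$

For (A.12), compare any $v>b$ in (4) with $v=b$. For (A.13), note that by (5) the maximizer $v$ on the left satisfies $v-c\le(1-3c)/8$. The increase is then at most

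$$\delta(1+c)\sup_{x\le(1-3c)/8}\varphi(x)\le C\delta.$$

Fix a region $S$ with $\mathrm{gFDR}(S)\le\alpha$, and fix $\theta\in[0,1)$. Put

$$D=\mathbb I(T\in S)-\theta-(1-\theta)\,\mathbb I(1\in\widehat\Delta).$$

We bound $D$ on $\{\mu_1\ge\mu_2\}$. On the complementary event, exchange the two links. Since $s\ge1$,

$$\ell_1\le48\epsilon,\qquad\ell_2\le(1+C\epsilon)c(\mu)+C\epsilon.\tag{A.14}$$

By (F1), the event $\lambda_1\le T_1<\lambda_1+\ell_1$ is negligible. Set $\lambda'=\lambda_2+\ell_2$. Outside a negligible event, Lemma 3 shows that $T\in S$ implies $Z_2\ge\lambda_2$. It also shows that $T\in S$ and $Z_2\ge\lambda'$ together imply selection. Since $\lambda'\ge\lambda_2$, these two implications give

$$D\le\mathbb I(Z_2\ge\lambda_2)-\theta-(1-\theta)\,\mathbb I(Z_2\ge\lambda').\tag{A.15}$$

Both sides lie in $[-1,1]$, so the negligible event costs at most $C\epsilon$ in expectation. Given $(\mu,T_1)$, the right side has expectation

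$$(1-\theta)\Phi(\lambda'-\mu_2)-\Phi(\lambda_2-\mu_2)\le\Psi_\theta(\infty,\ell_2).\tag{A.16}$$

*Proof of Theorem 3(i).* Take $\theta=0$, so that $\mathbb E_1D=\mathrm{Power}(S)-\mathrm{Power}(\widehat\Delta)$. By (A.13) and (A.14), the bound in (A.16) is at most $2\Phi(c(\mu)/2)-1+C\epsilon$. The event $\{\mu_1\wedge\mu_2<\tau\}$ contributes at most its probability. Take expectations and then the supremum over $S$. $\square$

*Proof of the upper bound in Theorem 1.* Let $\Pi\in\mathcal P$, so that $c(\mu)\le c$. We distinguish three cases.

*Case 1: $b\ge K$.* By (A.12)–(A.14), the bound in (A.16) is at most $\Psi_\theta(b,c)+C\epsilon$.

*Case 2: $b<K$ and $\mu_1<2\tau$.* Then $\ell_2\le C\epsilon$, so the bound in (A.16) is at most $C\epsilon$.

*Case 3: $b<K$ and $\mu_1\ge2\tau$.* Put $t_J=\tau+b=\sqrt{2\log(J/s)}$ and $S_0=\{T_1\wedge T_2\ge t_J\}$. This region is monotone. Every null candidate has a null link, so $\nu(S_0)\le Je^{-t_J^2/2}=s$. By (A.7), $T_1\ge2\tau-K\ge t_J$. Lemma 2 now shows that $Z_2\ge t_J$ implies selection, outside a negligible event. Hence (A.15) also holds with

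$$\lambda'=\max\{\lambda_2,\ \min(\lambda_2+\ell_2,\ t_J)\}.$$

If $\lambda'=\lambda_2$, the left side of (A.16) is nonpositive. Otherwise, $v=\lambda'-\mu_2$ satisfies $v\le b$ and $\lambda_2-\mu_2\ge v-\ell_2$. The left side of (A.16) is then at most $\Psi_\theta(b,\ell_2)\le\Psi_\theta(b,c)+C\epsilon$.

Combining the cases and taking the supremum over $S$ gives

$$\mathrm{Power}^\star-\{\theta+(1-\theta)\mathrm{Power}(\widehat\Delta)\}\le\Psi_\theta(b,c)+C\epsilon.\tag{A.17}$$

Now select all candidates with probability $\theta-24/(\alpha'\tau)$, and otherwise run Algorithm 1. By Theorem 2 and Markov's inequality, this procedure satisfies both (E1) and (E2). Its power is at least the expression in braces in (A.17) minus $24/(\alpha'\tau)$. This proves the upper bound. $\square$
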